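# Contraction analysis of switched systems: a short proof for piecewise smooth continuous vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give an elementary proof of the contraction theorem of di Bernardo, Liuzza and Russo. The theorem concerns continuous systems that satisfy the Caratheodory uniqueness condition and have finitely many modes, each smooth up to the boundary of its region. If the Jacobians of all modes have uniformly negative measure in one norm, then trajectories rooted in a forward-invariant $K$-reachable set approach each other exponentially. The proof adds a multiple of the identity to the vector field and applies Gronwall's inequality to the Lipschitz constant of a curve. Invariance can be weakened to existence of the flow on the set, and an example shows that this cannot simply be omitted. The argument also covers time-dependent switching with locally bounded Jacobians.

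## 1 Introduction

Contraction theory deduces convergence between the trajectories of a smooth system from a bound on a matrix measure of its Jacobian [2], [3]. Many models in control are only piecewise smooth, and it is natural to ask whether the bound can be checked one mode at a time. For piecewise smooth continuous (PWSC) systems, this was suggested in [4] and established by di Bernardo, Liuzza and Russo [1, Theorem 3]. They also treat time-dependent switched systems (TSS).

The proof in [1] differentiates the flow with respect to the initial condition and follows this derivative through each switching. Variational arguments of this kind were later developed for multiple norms [5] and hybrid systems [6]. The theorem itself is used in [7] to study Filippov systems. The shortest alternative route that we know combines the nonsmooth contraction results of [8] and [9]. It applies on open convex sets and relies on Rademacher's theorem and Clarke's generalized Jacobian.

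The aim of this paper is to prove the theorem, for arbitrary norms and without convexity, from the mean value inequality and Gronwall's inequality. We write $\dot x=f$ as $\dot x=-\lambda x+G$, where $G=\lambda x+f$. For large $\lambda$, a bound on the matrix measure becomes an ordinary Lipschitz bound on each mode of $G$. Such bounds survive when modes are glued continuously, so the switchings of a trajectory never have to be examined.

The ingredients have a long history. Gronwall estimates for $\dot x=-\lambda x+G(x)$ with $G$ Lipschitz are standard in nonlinear semigroup theory [10, Chapter I]. The same shift underlies Söderlind's nonlinear logarithmic norm [11] and a recent characterization of weak contraction in the $\ell_1$ and $\ell_\infty$ norms [12]. Gluing of Lipschitz bounds is known from [13] and [14, Chapter 4]; our lemma is a version for curves, proved by the textbook bisection argument. Transporting a curve by the flow is the method of [1] and [3], and Gronwall's inequality is applied to the length of such a curve, for smooth fields, in [15]. Our contribution is to combine these ideas into a proof of the theorem of [1].

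## 2 Mathematical Preliminaries

Fix a norm $|\cdot|$ on $\mathbb R^n$, with induced matrix norm $\|\cdot\|$. The associated *matrix measure* is
$$
\mu(A)=\lim_{h\searrow0}\frac{\|I+hA\|-1}{h}=\lim_{\lambda\to+\infty}\big(\|\lambda I+A\|-\lambda\big). \tag{1}
$$
The last limit is uniform on bounded sets of matrices, because each function $A\mapsto\|\lambda I+A\|-\lambda$ is $1$-Lipschitz.

For a curve $z:[0,1]\to\mathbb R^n$ we write
$$
\operatorname{Lip}(z)=\sup_{r\ne s}\frac{|z(r)-z(s)|}{|r-s|}.
$$

**Definition 1** ([3]). A set $\mathcal C$ is *$K$-reachable* if any $\xi,\zeta\in\mathcal C$ are joined by a $C^1$ curve $\gamma:[0,1]\to\mathcal C$ with $|\gamma'|\le K|\xi-\zeta|$. In particular, $\operatorname{Lip}(\gamma)\le K|\xi-\zeta|$.

We use *Gronwall's inequality* in its basic form. Let $N\ge0$, and let $u\ge0$ be bounded and measurable on $[t_0,T]$. If $u(t)\le a+N\int_{t_0}^tu(\tau)\,d\tau$ for all $t$, then $u(t)\le ae^{N(t-t_0)}$.

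### 2.1 Caratheodory Solutions

A *solution* of
$$
\dot x=f(x,t),\qquad x\in\mathcal D\subseteq\mathbb R^n,\quad t\ge t_0, \tag{2}
$$
is an absolutely continuous function with values in $\mathcal D$ that satisfies (2) almost everywhere. A set $\mathcal C\subseteq\mathcal D$ is *forward-invariant* if the solutions rooted in it exist and remain in it for all $t\ge t_0$.

Of the existence and uniqueness conditions assumed in [1], we need only the uniqueness condition
$$
(x-y)^T\big(f(x,t)-f(y,t)\big)\le l(t)\,|x-y|_2^2, \tag{3}
$$
where $|\cdot|_2$ is the Euclidean norm and $l$ is summable on bounded intervals. For two solutions it gives $\frac{d}{dt}|x-y|_2^2\le2l(t)|x-y|_2^2$, and hence
$$
|x(t)-y(t)|_2\le e^{\int_{t_0}^tl(\tau)d\tau}\,|x(t_0)-y(t_0)|_2. \tag{4}
$$

### 2.2 Caratheodory Systems

**Definition 2.** Let $\mathcal S_1,\dots,\mathcal S_p$ be disjoint open sets and let $\mathcal D=\bigcup_i\bar{\mathcal S}_i$. System (2) is *PWSC* if $f$ is continuous and agrees on each $\bar{\mathcal S}_i$ with a mode $F_i$ that is differentiable in $x$, with Jacobian $A_i(x,t)$ continuous on $\bar{\mathcal S}_i\times[t_0,\infty)$.

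In [1, Section 2], differentiability on a set that is not open means that there is a differentiable extension to a neighbourhood. We need only the following consequence, for fixed $t$ and $x\in\bar{\mathcal S}_i$:
$$
F_i(y,t)-F_i(x,t)=A_i(x,t)(y-x)+o(|y-x|)\qquad\text{as }y\to x\text{ in }\bar{\mathcal S}_i. \tag{5}
$$
The last remark of Section 4 treats Jacobians that are only assumed to extend continuously to the boundary.

**Definition 3.** A *TSS* is a system $\dot x=f(x,t,\sigma(t))$ on $\mathbb R^n$, where the signal $\sigma$ is piecewise constant and takes values in a finite set $\Sigma$.

## 3 Contraction Theory: the existing arguments

We recall what the two known routes require. Neither is used below.

In [1], a curve $\gamma(r)$ is transported by the flow, and the variational equation is written for its tangent vector. The main work is to show that this vector is continuous at a crossing time $\tau(r)$. The computation differentiates $\tau(r)$ and is repeated for each crossing. Tangencies and accumulating crossings therefore need further justification; the hybrid version in [6] excludes them by hypothesis.

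On an open convex set, one can instead proceed in three steps.

1. Show that a PWSC field is locally Lipschitz.
2. Obtain a one-sided Lipschitz inequality for a weak pairing, using Rademacher's theorem, Clarke's mean value theorem and Lumer's equality [9, Theorem 16].
3. Differentiate the distance between two solutions and apply a Gronwall inequality for Dini derivatives [8, Theorem 31].

The lemma below, with $\lambda=0$, is the first of these steps. Allowing $\lambda>0$ costs nothing in its proof. It removes the second step and reduces the third to the ordinary Gronwall inequality.

## 4 Contraction of Caratheodory Systems

### 4.1 Contraction of PWSC systems

**Theorem 1.** *Let (2) be a PWSC system and let $\mathcal C\subseteq\mathcal D$ be $K$-reachable. Suppose that:*

1. *the uniqueness condition (3) holds;*
2. *$\mu(A_i(x,t))\le-c_i<0$ for all $i$, all $x\in\bar{\mathcal S}_i$ and all $t\ge t_0$.*

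*Put $c=\min_ic_i$, and let $[t_0,T]$ be any interval on which the solutions rooted in $\mathcal C$ are defined. Then the solutions with $x(t_0)=\xi\in\mathcal C$ and $y(t_0)=\zeta\in\mathcal C$ satisfy*
$$
|x(t)-y(t)|\le Ke^{-c(t-t_0)}|\xi-\zeta|,\qquad t\in[t_0,T]. \tag{6}
$$
*In particular, if $\mathcal C$ is forward-invariant, this estimate holds for all $t\ge t_0$.*

This is Theorem 3 of [1], with the existence of the flow made explicit. In [1] the flow is defined for all forward times, and the proof follows every solution rooted on a curve from $\xi$ to $\zeta$ up to time $t$. Section 5 shows that the statement is false if only $x$ and $y$ are required to exist. The restriction $x(t),y(t)\in\mathcal C$ made in [1] is not needed.

The proof uses one lemma. For $\lambda\ge0$, set
$$
G(x,t)=\lambda x+f(x,t).
$$

**Lemma 2.** *Fix $t$, and let $z:[0,1]\to\mathcal D$ be a Lipschitz curve. Suppose that $\|\lambda I+A_i(x,t)\|\le N$ whenever $x$ lies on the curve and in $\bar{\mathcal S}_i$. Then the curve $g(r)=G(z(r),t)$ satisfies $\operatorname{Lip}(g)\le N\operatorname{Lip}(z)$.*

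**Proof.** Let $x=z(r)$. The finitely many closed sets $\bar{\mathcal S}_i$ that do not contain $x$ are at positive distance from it. So every $y\in\mathcal D$ close enough to $x$ shares some $\bar{\mathcal S}_i$ with $x$, and (5) gives
$$
|G(y,t)-G(x,t)|\le(N+o(1))\,|y-x|\qquad\text{as }y\to x\text{ in }\mathcal D. \tag{7}
$$
Hence, at every $r\in[0,1]$,
$$
\limsup_{s\to r}\frac{|g(s)-g(r)|}{|s-r|}\le N\operatorname{Lip}(z).
$$

Call $|g(b)-g(a)|/(b-a)$ the slope of the interval $[a,b]$. When an interval is cut in two, the triangle inequality shows that one part has at least the slope of the whole. Starting from any $[a,b]$, repeated halving thus gives nested intervals of no smaller slope that shrink to a point $r$. Cutting each of them at $r$, we may take $r$ to be an endpoint. The slope of $[a,b]$ is therefore at most $N\operatorname{Lip}(z)$. ∎

**Proof (Theorem 1).** Join $\xi$ to $\zeta$ by a curve $\gamma$ as in Definition 1. Let $\psi_t(r)$ be the value at time $t$ of the solution rooted in $\gamma(r)$, and let $L(t)=\operatorname{Lip}(\psi_t)$. By (4) and the equivalence of norms, $L$ is bounded on $[t_0,T]$. As a supremum of continuous functions, it is lower semicontinuous and hence measurable.

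The curves $\psi_t$ thus stay in a bounded set. So the matrices $A_i(\psi_t(r),t)$, with $t\in[t_0,T]$ and $\psi_t(r)\in\bar{\mathcal S}_i$, form a bounded set $\mathcal A$. Put
$$
N_\lambda=\sup_{A\in\mathcal A}\|\lambda I+A\|.
$$

Every solution satisfies $\dot x+\lambda x=G(x,t)$, so
$$
e^{\lambda(t-t_0)}\psi_t(r)=\psi_{t_0}(r)+\int_{t_0}^te^{\lambda(\tau-t_0)}\,G(\psi_\tau(r),\tau)\,d\tau. \tag{8}
$$
Subtract this identity at two parameters $r\neq s$, divide by $|r-s|$, and bound the integrand by Lemma 2. Taking the supremum over $r$ and $s$ gives
$$
e^{\lambda(t-t_0)}L(t)\le L(t_0)+N_\lambda\int_{t_0}^te^{\lambda(\tau-t_0)}L(\tau)\,d\tau. \tag{9}
$$
By Gronwall's inequality,
$$
L(t)\le e^{(N_\lambda-\lambda)(t-t_0)}L(t_0).
$$
Now let $\lambda\to+\infty$. Since the limit (1) is uniform on $\mathcal A$, we have $N_\lambda-\lambda\to\sup_{A\in\mathcal A}\mu(A)\le-c$. Therefore
$$
|x(t)-y(t)|\le L(t)\le e^{-c(t-t_0)}\operatorname{Lip}(\gamma)\le Ke^{-c(t-t_0)}|\xi-\zeta|.\qquad∎
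$$

If the two solutions can be joined by a segment at each time, no intermediate solutions are needed, and neither is (3).

**Proposition 3.** *Let a PWSC system satisfy hypothesis 2 of Theorem 1. Let $x,y$ be solutions on $[t_0,T]$ such that the segment from $x(t)$ to $y(t)$ lies in $\mathcal D$ for each $t$. Then (6) holds with $K=1$.*

**Proof.** Repeat the preceding proof with $\psi_t(r)=x(t)+r(y(t)-x(t))$. Now $L(t)=|x(t)-y(t)|$, which is continuous. Identity (8) holds at $r=0$ and $r=1$. Subtracting these two instances and using Lemma 2 gives (9), and the rest is unchanged. ∎

This covers a convex $\mathcal D$. It also covers a convex $\mathcal C$ that is not invariant, for as long as the two solutions remain in it.

### 4.2 Contraction of TSS

**Theorem 4.** *Let $\mathcal C$ be a forward-invariant $K$-reachable set for a TSS. Suppose that:*

1. *the uniqueness condition (3) holds on $\mathcal C$;*
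2. *each $f(x,t,\sigma)$ is continuous in $(x,t)$ on $\mathcal C\times[t_0,\infty)$ and differentiable in $x$, with Jacobian bounded on bounded subsets of $\mathcal C\times[t_0,\infty)$;*
3. *$\mu\big(\frac{\partial f}{\partial x}(x,t,\sigma)\big)\le-c_\sigma^2$ for all $x\in\mathcal C$, $t\ge t_0$ and $\sigma\in\Sigma$.*

*Then (6) holds for all $t\ge t_0$, with rate $\min_\sigma c_\sigma^2$ in place of $c$.*

**Proof.** At each time a single differentiable mode is active, so (7) and Lemma 2 hold for curves in $\mathcal C$. Identity (8) needs only absolute continuity of the solutions. The set $\mathcal A$ of Jacobians along the curves $\psi_t$ is bounded by hypothesis 2. The proof of Theorem 1 therefore applies on every interval $[t_0,T]$. ∎

This is the companion result [1, Theorem 4], except that the boundedness in hypothesis 2 is not listed there. It is automatic when the Jacobians are continuous in $(x,t)$.

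### Remarks

- The proof of Theorem 1 makes no assumption on how trajectories meet the sets $\Sigma_{ij}=\bar{\mathcal S}_i\cap\bar{\mathcal S}_j$. They may touch these sets, run along them or cross them infinitely often. The hypothesis in [1] that the $\Sigma_{ij}$ are smooth manifolds is not used.

- The hypotheses are used only along the curves $\psi_t$. If $\mathcal C$ is forward-invariant, it is enough to impose hypotheses 1 and 2 on $\mathcal C$.

- Suppose that (5) is not assumed at boundary points, and that the Jacobians computed in $\mathcal S_i$ merely extend continuously to $\bar{\mathcal S}_i\times[t_0,\infty)$. The proof uses (5) only through (7), which still holds at $x$ in each of the following cases.

  (a) *The regions adjacent to $x$ have Lipschitz boundary near $x$.* Two nearby points of $\mathcal S_i$ are then joined within $\mathcal S_i$ by a path whose length is at most a constant times their distance. Integrating $A_i$ along such paths and passing to the closure gives (5).

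  (b) *Near $x$, the complement of $\bigcup_i\mathcal S_i$ lies in finitely many closed smooth manifolds of dimension less than $n$, such as the $\Sigma_{ij}$ of [1].* Given $\varepsilon>0$, take an open ball about $x$ in which $\|\partial G/\partial x\|\le N+\varepsilon$ off these manifolds. Let $y\neq x$ lie in the ball, and project the manifolds along $y-x$. By Sard's theorem, almost every value of this projection is regular. So there are arbitrarily small translates of the segment $[x,y]$ that meet the manifolds in finitely many points. The mean value inequality between these points, and the continuity of $G$, give $|G(y,t)-G(x,t)|\le(N+\varepsilon)|y-x|$.

  For arbitrary boundaries, some convention like that of [1] is necessary. Let $\mathcal S_1\subset\mathbb R$ be the complement of a Cantor set $E$ of positive measure, and let $f(x)=-x+2\int_0^x\mathbf 1_E$. Then $f'=-1$ on $\mathcal S_1$. However, $f(y)>f(x)$ for some $y>x$ near a density point of $E$, and the solutions rooted in these two points initially move apart.

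## 5 An Example

We show that, on a nonconvex domain, it is not enough for the two solutions in (6) to remain in $\mathcal C$. The example is modelled on the classical fact that a holomorphic function whose derivative has real part of one sign need not be injective on a nonconvex domain [16].

Identify $\mathbb R^2$, with the Euclidean norm, with $\mathbb C$. Take the single mode
$$
f(z)=\frac1z-z\qquad\text{on}\qquad\mathcal C=\mathcal D=\{x_1+ix_2:\ 1\le x_1^2+x_2^2/4\le4\}.
$$
A round annulus is $K$-reachable for some $K$, as one sees by interpolating polar coordinates along the shorter arc. Hence so is its linear image $\mathcal D$.

On $\mathcal D$ we have $|z|\ge1$, with equality only at $z=\pm1$. The measure of the Jacobian is $\operatorname{Re}f'(z)=-1-\operatorname{Re}z^{-2}$. This is negative when $|z|>1$ and equals $-2$ at $\pm1$, so by compactness it is at most some $-c<0$. Moreover,
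$$
f(z)-f(w)=-\Big(1+\frac1{zw}\Big)(z-w),\qquad|zw|\ge1,
$$
so (3) holds with $l=0$.

Both numbered hypotheses of Theorem 1 are thus satisfied. Yet $1$ and $-1$ are equilibria in $\mathcal C$, and (6) fails for them when $t$ is large. By Theorem 1, some other solutions must leave $\mathcal D$ in finite time.

## 6 Conclusions

The contraction theorem for PWSC systems was obtained, with the constant and the rate of [1], on any $K$-reachable set on which the flow is defined. The switching structure enters only through the observation that sufficiently close neighbours of a point share a mode with it. The rest is Gronwall's inequality for the field $\lambda x+f$, followed by the limit that defines the matrix measure. Continuity of $f$ in the state is essential to Lemma 2, so the argument does not cover Filippov systems.
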